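# The Sample Complexity of Best-$k$ Selection by Tournament Brackets

Claude

*Autonomous unpublished manuscript*

## Abstract

A tournament bracket is a schedule of matches, drawn in advance, in which the result of each match only decides where its two items go next. We determine how many noisy pairwise comparisons a bracket needs to select probably approximately correct (PAC) best-$k$ items out of $n$, with tolerance $\epsilon$ and error probability $\delta$. Ren, Liu, and Shroff (2020) showed that fully adaptive algorithms need $\Theta(n\epsilon^{-2}\log(k/\delta))$ comparisons in expectation under strong stochastic transitivity and the stochastic triangle inequality. We construct a bracket that attains this bound on every run. Our main result is that without the triangle inequality, the sample complexity of brackets becomes $n\epsilon^{-2}\min\{n,k/\delta\}^2$, up to logarithmic factors. In particular, a bracket that finds one PAC best item with error probability $1/(40n)$ needs $\Omega(n^3\epsilon^{-2})$ comparisons. Adaptive algorithms solve the same problem with $O(n\epsilon^{-2}\log n)$ comparisons, and even a round robin needs only $O(n^2\epsilon^{-2}\log n)$.

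## 1 Introduction

### 1.1 Background and Motivation

One of the simplest ways to choose among items from noisy comparisons is a knockout tournament. Items are paired, each pair plays a series, and the winners advance. No scores are kept, and the schedule can be published before the first comparison. Falahatgar et al. (2017a) showed that their algorithm Knockout finds a PAC best item with an optimal number of comparisons, under strong stochastic transitivity (SST) and the stochastic triangle inequality (STI).

Ren et al. (2020) obtained the optimal sample complexity for selecting $k$ items under the same assumptions. They reported finding no efficient extension of the best item algorithms to general $k$. Their algorithm is instead built on a noisy Quick Select, which is adaptive and whose cost is bounded in expectation.

This leaves two questions about how far their result can be strengthened. First, can a fixed schedule achieve it? Second, can such a schedule do without STI? The second has looked plausible for $k=1$, since adaptive algorithms do not need STI there (Falahatgar et al., 2017b), and Knockout performs well without it in experiments (Falahatgar et al., 2017a). We answer the first question positively and the second negatively, and we determine the cost of dropping STI.

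### 1.2 Problem Formulation and Notations

The items are $[n]=\{1,\dots,n\}$. We use the following assumptions.

**A1) Comparisons.** Each comparison of $i$ and $j$ is won by $i$ with probability $p_{i,j}=1-p_{j,i}$, independently of all others. We set $p_{i,i}=1/2$.

**A2) SST.** There is an unknown strict order $\succ$ such that $p_{i,j}>1/2$ whenever $i\succ j$, and $p_{i,l}\ge\max\{p_{i,j},p_{j,l}\}$ whenever $i\succ j\succ l$. It follows that $i\succeq i'$ implies $p_{i,j}\ge p_{i',j}$ for all $j$.

**A3) STI.** With $\Delta_{i,j}=|p_{i,j}-1/2|$, we have $\Delta_{i,l}\le\Delta_{i,j}+\Delta_{j,l}$ for all $i,j,l$.

A1 and A2 hold throughout. A3 is assumed only where stated.

**Definition 1** (Ren et al., 2020). A $k$-element subset $U$ of a set $I$ is *$(\epsilon,k)$-optimal in $I$* if $p_{i,j}\ge1/2-\epsilon$ for all $i\in U$ and $j\in I\setminus U$.

**Definition 2 (Bracket).** There are $n$ slots, and item $i$ starts in slot $i$. A *bracket* consists of a finite sequence of matches and a set $O$ of $k$ output slots.

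- Match $g$ specifies two slots $x_g,y_g$ and a rule. The rule compares the two occupants a bounded number of times and names a winner. The winner moves to $x_g$ and the loser to $y_g$.
- A rule sees only the comparisons of its own match, and it treats the two items symmetrically. It may be randomized and may stop early.
- The output $U$ is the set of final occupants of $O$.

The bracket may be drawn at random before the first comparison.

Single and double elimination, ladders, and Knockout are brackets. A rearrangement of the slots that is drawn in advance costs nothing, since it only renames them. Our own brackets use only *best-of-$m$* matches, decided by the majority of an odd number $m$ of comparisons.

**Problem (PAC $k$-selection by a bracket).** Given $n$, $k\le n/2$, and $\epsilon,\delta\in(0,1/2)$, design a bracket whose output is $(\epsilon,k)$-optimal in $[n]$ with probability at least $1-\delta$ on every instance. Its sample complexity is the supremum over instances of the expected number of comparisons.

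All hidden constants are universal, and $\tilde\Theta$ hides powers of $\log(n/\delta)$.

### 1.3 Main Contributions

Under SST alone, we prove the lower bound $\Omega(n\epsilon^{-2}\min\{n,k/\delta\}^2/\log^3n)$ for every bracket. For $\delta\le k/(40n)$ we prove $\Omega(n^3\epsilon^{-2})$, with no logarithmic loss (Theorem 3). We then give a bracket that matches both bounds up to logarithmic factors (Theorem 5).

Under SST and STI, we give a bracket that makes $O(n\epsilon^{-2}\log(k/\delta))$ comparisons on every run (Theorem 7). This is optimal even among adaptive algorithms.

| | Adaptive algorithms (earlier work) | Brackets (this paper) |
|---|---|---|
| SST and STI | $\Theta(n\epsilon^{-2}\log(k/\delta))$ | $\Theta(n\epsilon^{-2}\log(k/\delta))$ |
| SST alone | $O(nk\epsilon^{-2}\log(k/\delta))$ | $\tilde\Theta(n\epsilon^{-2}\min\{n,k/\delta\}^2)$ |

## 2 Related Works

The closest work is that of Ren et al. (2020). For $k\le n/2$, $\epsilon<1/128$, and $\delta<e^{-4}/4$, they proved that every algorithm needs $\Omega(n\epsilon^{-2}\log(k/\delta))$ comparisons in expectation on some instance satisfying SST and STI. Their algorithm Tournament-$k$-Selection matches this bound. It is not a bracket, because its subroutine chooses pairs according to earlier results. Goldberger and Rudi (2026) studied exact top-$k$ identification in latent utility models as $\delta\to0$, also with adaptive sampling.

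Under SST alone, Falahatgar et al. (2017b) found a PAC best item with $O(n\epsilon^{-2}\log\delta^{-1})$ comparisons. Calling their algorithm $k$ times, and removing each returned item, gives the adaptive bound in the second row of the table. They also proved an $\Omega(n^2)$ bound for PAC ranking, using an instance in which only the best and the worst item are distinguishable. Our hard instances extend that one. An argument that counts the pairs that must be examined cannot go beyond $n^2$, so our analysis is different.

A bracket is a comparator network with noisy gates. Yao and Yao (1985) and Leighton et al. (1997a) studied networks with faulty comparators. Leighton et al. (1997b) studied noiseless selection networks on random inputs. In those models, the reliability of a gate does not depend on the items that enter it. Here it does, and nearly tied items are routed almost at random. To our knowledge, no earlier work gives a superquadratic lower bound for selection by noisy networks under SST.

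Our proofs borrow several standard tools. These are hierarchies of correlation functions for exclusion processes (Liggett, 1985), the decay of energy and entropy under pairwise averaging (Aldous and Lanoue, 2012), and the sine test function for adjacent transpositions (Wilson, 2004). The potential in the proof of Lemma 4 resembles the duality functions of asymmetric exclusion (Schütz, 1997). In Section 4, we count faults on zero-one inputs as in the work on faulty networks. We also follow Knockout and Tournament-$k$-Selection in shrinking the tolerance geometrically over rounds.

## 3 PAC $k$-Selection without STI

### 3.1 Lower Bound

The hard instance has one strong item $a$, a set $B$ of weak items, and many neutral items. Item $a$ beats the members of $B$ with probability $1/2+2\epsilon$, and all other pairs are essentially tied. The output is wrong if it contains a member of $B$ but not $a$.

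An adaptive algorithm can remember a decisive result. A bracket can record it only in the positions of the two items, and later matches against neutral items randomize those positions. The proof, given with all others in the supplementary material, measures how quickly this record is lost.

**Theorem 3 (Lower bound for brackets under SST).** *There are constants $c,n_0>0$ with the following property. Let $n\ge n_0$, $1\le k\le n/2$, and $0<\epsilon\le1/8$. Suppose that a bracket solves PAC $k$-selection on all SST instances with sample complexity $T$.*

*(i) If $\delta\le1/1600$, then $T\ge c\,n\epsilon^{-2}\min\{n,k/\delta\}^2/\ln^3n$.*

*(ii) If $\delta\le k/(40n)$, then $T\ge c\,n^3\epsilon^{-2}$.*

**Remark.** i) Part (ii) covers $k=1$ with $\delta=1/(40n)$, and $k=n/2$ with $\delta=1/80$. In both cases every bracket is worse than a round robin by a factor $\Omega(n/\log n)$. Indeed, one can estimate each $p_{i,j}$ to within $\epsilon/2$ with $O(n^2\epsilon^{-2}\log(n/\delta))$ comparisons in total. It then suffices to sort topologically along the pairs whose estimate exceeds $1/2+\epsilon/2$ and to return the first $k$ items.

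ii) No change to the seeding or the series lengths of Knockout, and no added losers' bracket, can preserve its guarantee under SST alone.

iii) The symmetry of the rules matters. The algorithm Seq-Eliminate of Falahatgar et al. (2017b) follows a fixed schedule and is nearly linear under SST, but it lets the incumbent keep its place unless it is clearly beaten.

### 3.2 Upper Bound and the Algorithm

We now show that Theorem 3 has the right polynomial dependence on all parameters. The building block is a ladder with $L$ levels of $w$ slots each, where level 1 is the top.

> **Subroutine 1: Ladder$(L,w,q)$**
> 1. Place the $N=Lw$ items on the levels uniformly at random.
> 2. Repeat $\lceil qL^3\ln(2L)\rceil$ times: choose $j\in[L-1]$ uniformly, and pair the $2w$ items of levels $j$ and $j+1$ uniformly at random. The winners go to level $j$ and the losers to level $j+1$.

We say that $a$ *clearly beats* $b$ if $p_{a,b}>1/2+\epsilon$. Matches are *ideal* if the better item wins with probability at least $1/2$, and wins surely when it clearly beats its opponent. A *lower set* is a set that contains every item worse than one of its members.

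**Lemma 4 (Theoretical Performance of Ladder).** *Let $L$ be even, let $q\ge2$ be an integer, and assume ideal matches.*

*(i) For every lower set $B$ and every $j\in[L]$, the expected fraction of the top $j$ levels finally occupied by $B$ is at most $|B|/N$.*

*(ii) For every item $a$, the probability that $a$ ends in the lower half while at least $2qw$ items that it clearly beats end in the upper half is at most $2N2^{-q}$.*

*(iii) If $w=1$, then for every item $a$ and every $1\le k<L$, the probability that $a$ ends below level $k$ while an item that it clearly beats ends in the top $k$ levels is at most $2^{-q}$.*

Thus an item is discarded only when the items that it clearly beats have become rare, and rare bad items are unlikely to be selected later.

> **Algorithm 2: Ladder-$k$-Selection (LKS)**
> 1. Pad the items with dummies, which always lose, to $N_0=2^{\lceil\log_2n\rceil}$ items.
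> 2. Set $q=\lceil\log_2(16N_0^2/\delta)\rceil$. Let $L$ be the smaller of $N_0$ and the least power of two that is at least $16qk\log_2(N_0)/\delta$.
> 3. While $N>L$ items remain, run Ladder$(L,N/L,q)$ and keep the upper half.
> 4. Run Ladder$(L,1,q)$ and return the top $k$ levels.
>
> Every match is best-of-$m$, where $m$ is the least odd integer that is at least $\ln(2S/\delta)/(2\epsilon^2)$, and $S$ is the total number of matches.

**Theorem 5 (Theoretical Performance of LKS).** *Under SST, LKS returns an $(\epsilon,k)$-optimal subset with probability at least $1-\delta$. On every run it makes $O(n\epsilon^{-2}\min\{n,k/\delta\}^2\log^7(n/\delta))$ comparisons.*

## 4 PAC $k$-Selection with STI

Define $d(i,j)=\max\{p_{i,j}-1/2,0\}$. Under SST and STI,
$$d(i,l)\le d(i,j)+d(j,l)\qquad\text{for all }i,j,l.\tag{1}$$
This is trivial unless $i\succ l$. In that case it follows from STI if $j$ lies between $i$ and $l$, and from SST otherwise.

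We build the bracket in two steps. The first is a filter that finds items which are approximately no better than an unknown item $v$. It uses Batcher's (1968) result that $N$ inputs can be sorted by a comparator network of depth $O(\log^2(2N))$.

**Lemma 6 (Filter).** *Given $n'\ge1$, $\eta\in(0,1/2)$, and $\ell\ge1$, let $z=\lceil n'/8\rceil$. There is a deterministic sequence of matches on $n'$ slots that makes $O(n'\eta^{-2}(\ell+\log^{12}(2n')))$ comparisons and designates between $z/2$ and $z$ slots, with the following property under SST and STI. If $v$ is any item such that at least $z$ of the input items are $\preceq v$, then with probability at least $1-e^{-\ell}$, every item $b$ that ends in a designated slot has $d(b,v)\le\eta$.*

The second step applies the filter to random groups of size $O(\ell)$, for which the term $\log^{12}(2n')$ is $O(\ell)$.

> **Algorithm 3: Bracket-$k$-Selection (BKS)**
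>
> Let $N$ be the number of undecided items and $\kappa$ the number still to be selected. For $t=1,2,\dots$, as long as $0<\kappa<N$:
> 1. Set $\eta_t=\frac{\epsilon}{50}(\frac{49}{50})^{t-1}$, $\ell_t=\ln(2^{t+1}k/\delta)$, and $H=\lceil50\ell_t\rceil$.
> 2. If $N<2H$, form one group. Otherwise split the undecided items uniformly at random into groups of fixed sizes in $[H,2H)$.
> 3. If $\kappa\le N/2$, run the filter with parameters $\eta_t,\ell_t$ on each group and reject the designated items. Otherwise run it with winners and losers exchanged, and accept the designated items.
>
> Return the accepted items, together with the undecided items if $\kappa=N$.

All set sizes are known in advance, so BKS is a bracket.

**Theorem 7 (Theoretical Performance of BKS).** *Under SST and STI, for every $1\le k<n$, BKS returns an $(\epsilon,k)$-optimal subset with probability at least $1-\delta$. On every run it makes $O(n\epsilon^{-2}\log(k/\delta))$ comparisons.*

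**Remark.** i) By the lower bound of Ren et al. (2020), BKS is optimal up to a constant factor. We have not tried to optimize this constant, which is large.

ii) Ren et al. observed that the words "in expectation" could be removed from their guarantee for exact $k$-selection, given a PAC subroutine whose cost is bounded with high probability. BKS is such a subroutine.

## 5 Conclusion

Under SST and STI, a bracket drawn in advance is as efficient, up to a constant factor, as any adaptive algorithm for PAC $k$-selection. Without STI, the factor $\log(k/\delta)$ in the sample complexity of brackets becomes $\min\{n,k/\delta\}^2$, up to logarithmic factors. The exact powers of the logarithms in the second case remain open.

# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 3

**Step 1** sets up the instance. Let
$$r=\lfloor40\delta(n-1)/k\rfloor+1,\qquad\beta=\frac r{n-1}.$$
Then $\beta k>40\delta$. In case (ii), $r=1$. In case (i), either $r=1$ or $\beta k\le80\delta\le1/20$. In both cases, $1/\beta\ge\min\{n-1,k/(80\delta)\}$.

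Choose an item $a$ and a disjoint set $B$ of $r$ items uniformly at random. Call these $r+1$ items *marked* and the others *neutral*. Rank $a$ first and the members of $B$ last. Set $p_{a,b}=1/2+2\epsilon$ for $b\in B$, and $p_{i,j}=1/2+\xi$ for every other pair $i\succ j$. For $0<\xi<2\epsilon$ this instance satisfies SST, and the output is wrong on the event
$$\mathcal F=\{a\notin U,\ B\cap U\ne\emptyset\}.$$
For each draw of the bracket, the probability of $\mathcal F$ is continuous in $\xi$. By dominated convergence, $\mathbb P(\mathcal F)\le\delta$ also holds at $\xi=0$, and we work with $\xi=0$ from now on.

Every match is then a fair coin flip, except that $a$ wins match $g$ against a member of $B$ with some probability $(1+\theta_g)/2$. Let $m_g$ be the expected length of match $g$ between tied items. The chain rule for KL divergence and Pinsker's inequality give
$$\theta_g^2\le m_g\ln\frac1{1-16\epsilon^2}\le22\epsilon^2m_g.$$
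Apply Fatou's lemma to the instances in which all gaps equal $\xi$, as $\xi\to0$. This gives $\mathbb E\sum_gm_g\le T$. Hence, with probability at least $1/2$, the drawn bracket satisfies
$$\sum_g\theta_g^2\le sn,\qquad\text{where }s=44\epsilon^2T/n.\tag{2}$$

Suppose, for a sufficiently small constant $c_0$, that
$$\beta^2s\le c_0\ \text{ if }r=1,\qquad\beta^2s\le c_0/\ln^3n\ \text{ if }r\ge2.\tag{3}$$
We will show that every fixed bracket satisfying (2) has $\mathbb P(\mathcal F)\ge\beta k/20$. The overall error probability is then at least $\beta k/40>\delta$. So (3) must fail, which proves both parts of the theorem.

Fix such a bracket, with matches $1,\dots,S$. Time $t$ is the moment after match $t$.

**Step 2** sets aside the matches on which the bracket concentrates its effort. The *free walk* is a token that, whenever its slot takes part in a match, moves to each of the two slots with probability $1/2$. Its transition matrices are symmetric. So a uniformly started walk stays uniform, and its time reversal is the free walk through the matches in reverse order. We define two functions.

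- $f_t(x)$ is the probability that the free walk from slot $x$ at time $t$ ends in $O$. We have $\sum_xf_t(x)=k$. We write $\bar f_g$ for the common value of $f_{g-1}$ on $x_g$ and $y_g$.
- $\lambda_t(x)$ is the expected sum of $\theta_g^2$ over the matches played by the reversed walk from slot $x$ at time $t$. We have $\lambda_0=0$. Match $g$ replaces the values at its two slots by their average plus $\theta_g^2$.

Call match $g$ *heavy* if $\bar f_g>12k/n$ or $\lambda_g(x_g)>12s$, and *light* otherwise.

Let $X_t$ be a uniformly started free walk. Then $f_t(X_t)$ is a nonnegative martingale with mean $k/n$. Read backward in time, $\lambda_t(X_t)$ is a nonnegative supermartingale whose initial mean is $\frac2n\sum_g\theta_g^2\le2s$. By the maximal inequality, the walk plays a heavy match with probability at most $\frac1{12}+\frac2{12}=\frac14$.

Let $h_t(x)$ be the probability that the free walk from $x$ at time $t$ plays no further heavy match and ends outside $O$. Since $k\le n/2$,
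$$\sum_xh_0(x)\ge n/4.\tag{4}$$

Define $\lambda'_t$ like $\lambda_t$, but counting only light matches. Then
$$\lambda'_t(x)\le12s\qquad\text{for all }t,x.\tag{5}$$
Indeed, after a light match the two new values are at most $\lambda_g(x_g)\le12s$, and a heavy match only averages.

Write $\nabla_gf=f_g(x_g)-f_g(y_g)$, and define $\nabla_gh$ likewise. We claim that
$$\sum_{g\text{ light}}(\nabla_gh)^2\le2n,\qquad\sum_{g\text{ light}}(\nabla_gf)^2\le96k^2/n.\tag{6}$$
Going backward in time, $\sum_xh_t(x)^2$ starts at no more than $n$ and never increases. It drops by $(\nabla_gh)^2/2$ at each light match. This proves the first bound.

For the second, put $u_0=24k/n$. Let $\chi(u)=u^2$ for $u\le u_0$, and $\chi(u)=2u_0u-u_0^2$ otherwise. This function is convex. Going backward, $\sum_x\chi(f_t(x))$ starts at no more than $2u_0k$ and never increases. At a light match both values of $f_g$ are at most $u_0$, so the sum drops by $(\nabla_gf)^2/2$. This proves (6).

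**Step 3** shows that the bracket cannot arrange for $a$ to meet $B$ unusually often in light matches. Say that $a$ is *alive* at time $t$ if it has not yet played a heavy match. Let $M_t$ be the set of slots that hold marked items. For a set $Y$ of slots, define
$$P_t(Y)=\mathbb P\{a\text{ is alive and in }Y\text{ at time }t,\text{ and }Y\subseteq M_t\},\qquad\pi_j=\max_{t,\,|Y|=j}P_t(Y).$$
We set $\pi_j=0$ for $j>n$. We will prove that
$$\pi_2\le7\beta/n,\qquad\pi_3\le9\beta^2/n.\tag{7}$$

A match can change $M_t$ only if it involves a neutral item, and then it is a fair coin flip. So $M_t$ is a uniformly random $(r+1)$-set at all times. For $|Y|=j$, it follows that
$$P_t(Y)\le\mathbb P\{Y\subseteq M_t\}\le\frac{r+1}n\beta^{j-1},\qquad P_0(Y)\le\frac jn\beta^{j-1}.\tag{8}$$
If $r=1$, then (8) gives $\pi_2\le2\beta/n$, and $\pi_3=0$. So assume $r\ge2$.

Let $Y^g$ be $Y$ with the slots $x_g$ and $y_g$ exchanged. For $|Y|=j$ we have
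$$P_g(Y)\le\tfrac12\big(P_{g-1}(Y)+P_{g-1}(Y^g)\big)+\sigma_g(Y),\tag{9}$$
where $\sigma_g$ is as follows.

- If $Y=Y^g$, then $\sigma_g(Y)=0$, because the match can only end the life of $a$.
- If $g$ is heavy, then $\sigma_g(Y)=0$, because $a$ stays alive only if it does not play, and then the match is fair.
- Suppose that $g$ is light, $x_g\in Y$, and $y_g\notin Y$. The bias of the match matters only on the event that $a$ is alive, plays in $g$, and $Y\cup Y^g\subseteq M_{g-1}$. Then $\sigma_g(Y)=-\sigma_g(Y^g)$ equals $\theta_g/2$ times the probability of this event. That probability is at most $\pi_{j+1}$.

Fix $t$ and a $j$-set $Y_0$. Define probability distributions on $j$-sets by letting $\nu_t$ be the point mass at $Y_0$ and
$$\nu_{g-1}(Y)=\tfrac12\big(\nu_g(Y)+\nu_g(Y^g)\big).$$
Multiply (9) by $\nu_g(Y)$, sum over $Y$, and telescope over $g$. With (8), this gives
$$P_t(Y_0)\le\frac jn\beta^{j-1}+\frac{\pi_{j+1}}2\sum_{g\le t\text{ light}}|\theta_g|\sum_{\{Y,Y^g\}}|\nu_g(Y)-\nu_g(Y^g)|,\tag{10}$$
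where the inner sum runs over unordered pairs with $Y\ne Y^g$. We omit pairs of total mass zero.

By Pinsker's inequality, averaging two masses $u,v$ increases the entropy by at least $(u-v)^2/(2(u+v))$. The entropy of $\nu_0$ is at most $j\ln n$. Therefore
$$\sum_{g\le t}\sum_{\{Y,Y^g\}}\frac{(\nu_g(Y)-\nu_g(Y^g))^2}{\nu_g(Y)+\nu_g(Y^g)}\le2j\ln n.$$
Next, $\nu_g$ is the law of the image of $Y_0$ when the transpositions of matches $t,t-1,\dots,g+1$ are each applied with probability $1/2$. Each element of $Y_0$ then follows a reversed free walk. By (5),
$$\sum_{g\le t\text{ light}}\theta_g^2\sum_{\{Y,Y^g\}}\big(\nu_g(Y)+\nu_g(Y^g)\big)\le\sum_{x\in Y_0}\lambda'_t(x)\le12js.$$

Apply the Cauchy–Schwarz inequality to (10) with these two bounds, and put $F_j=n\pi_j/\beta^{j-1}$. We obtain
$$F_j\le j+j\beta\sqrt{6s\ln n}\;F_{j+1}.$$
Also, $F_j\le r+1\le n$ by (8). Let $J=3+\lceil\log_2n\rceil$. By (3), $J\beta\sqrt{6s\ln n}\le1/2$ when $c_0$ is small, so $F_j\le j+F_{j+1}/2$ for $j<J$. Hence
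$$F_3\le\sum_{i\ge0}(3+i)2^{-i}+2^{-(J-3)}n\le9,$$
and $F_2\le7$. This proves (7).

**Step 4** follows a quantity that witnesses failure. Writing $a_t$ and $b_t$ for the slots of $a$ and $b$ at time $t$, let
$$W_t=\mathbf 1\{a\text{ is alive at time }t\}\;h_t(a_t)\sum_{b\in B}f_t(b_t).$$
At the end, $W_S\le\mathbf 1\{a\notin U\}\,|B\cap U|$. At the start, (4) gives, for $n\ge20$,
$$\mathbb EW_0=\frac\beta n\sum_yf_0(y)\sum_{x\ne y}h_0(x)\ge\frac{\beta k}n\Big(\frac n4-1\Big)\ge\frac{\beta k}5.$$

In three cases, match $g$ does not change the conditional mean of $W$.

- If $a$ does not play, the match is fair, and $f_{g-1}$ is the average of $f_g$ on its two slots.
- If $a$ plays and the match is heavy, then $W_{g-1}=W_g=0$.
- If $a$ plays a neutral item and the match is light, the match is fair, and $h_{g-1}$ is the average of $h_g$ on its two slots.

In the remaining case, the match is light and $a$ is alive and meets some $b\in B$. Let $\Sigma$ be the sum of $f_{g-1}$ over the slots of $B\setminus\{b\}$, and let $\bar h_g=h_{g-1}(x_g)$. The conditional mean of $W_g-W_{g-1}$ is
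$$\begin{aligned}
&\tfrac{1+\theta_g}2h_g(x_g)\big(f_g(y_g)+\Sigma\big)+\tfrac{1-\theta_g}2h_g(y_g)\big(f_g(x_g)+\Sigma\big)-\bar h_g(\bar f_g+\Sigma)\\
&\qquad=\tfrac{\theta_g}2\big((\Sigma+\bar f_g)\nabla_gh-\bar h_g\nabla_gf\big)-\tfrac14\nabla_gh\,\nabla_gf.
\end{aligned}$$
This case has probability at most $\pi_2$. The expectation of $\Sigma$ times its indicator is at most $\sum_xf_{g-1}(x)\pi_3=k\pi_3$. Since $\bar f_g\le12k/n$ and $\bar h_g\le1$,
$$\mathbb EW_0-\mathbb EW_S\le\sum_{g\text{ light}}\Big[\Big(k\pi_3+\frac{12k\pi_2}n\Big)|\theta_g\nabla_gh|+\pi_2|\theta_g\nabla_gf|+\pi_2|\nabla_gh\,\nabla_gf|\Big].$$
By (2), (6), and the Cauchy–Schwarz inequality, the sums of the three absolute values are at most $n\sqrt{2s}$, $k\sqrt{96s}$, and $k\sqrt{192}$. Using (7) and $1/n\le\beta$, we get
$$\mathbb EW_0-\mathbb EW_S\le C\beta k\big(\beta\sqrt s+1/n\big)$$
for a universal constant $C$. For small $c_0$ and large $n_0$, this is at most $\beta k/10$. Thus $\mathbb EW_S\ge\beta k/10$.

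**Step 5** passes from the expectation to a probability. Let $Z=|B\cap U|$. Since $\mathbf 1\{Z\ge1\}\ge Z-\binom Z2$,
$$\mathbb P(\mathcal F)\ge\mathbb EW_S-\mathbb E\tbinom Z2.$$
The last term is zero if $r=1$. If $r\ge2$, the uniformity of $M_S$ bounds it by
$$\binom k2\frac{(r+1)r}{n(n-1)}\le(\beta k)^2\le\frac{\beta k}{20}.$$
So $\mathbb P(\mathcal F)\ge\beta k/20$, as required in Step 1. ∎

### A.2 Proof of Lemma 4

For a lower set $B$, let $wR_j$ be the number of its items on levels $1,\dots,j$. A step that uses levels $j$ and $j+1$ changes only $R_j$. Put $\rho=R_{j+1}-R_{j-1}\in[0,2]$, and write the new value as $R'_j=R_{j-1}+\rho'$.

A match inside $B$ produces one winner from $B$. A member of $B$ beats a non-member with probability at most $1/2$. So, given the current state,
$$0\le\rho'\le\rho,\qquad\mathbb E\rho'\le\rho/2.\tag{11}$$

**Part (i).** By (11), $\mathbb ER'_j\le\frac12(\mathbb ER_{j-1}+\mathbb ER_{j+1})$. The bound $\mathbb ER_j\le j|B|/N$ holds initially and is linear in $j$, so every step preserves it.

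**Parts (ii) and (iii).** Among the $N$ items, let $A=\{i:i\succeq a\}$, and let $B$ be the set of items that $a$ clearly beats. By SST, $B$ is a lower set, and every member of $A$ clearly beats every member of $B$.

Let $Q_j$ be the number of items of $A$ below level $j$. In the step above, put $\alpha=Q_{j-1}-Q_{j+1}$ and write $Q'_j=Q_{j+1}+\alpha'$. Thus $\alpha'$ counts the losers that belong to $A$.

Each of the $\alpha$ items of $A$ meets a member of $B$ with probability $\rho w/(2w-1)\ge\rho/2$, and then it wins. Otherwise it contributes at most $1/2$ to $\mathbb E\alpha'$, where a match inside $A$ is charged half to each participant. Hence
$$\mathbb E\alpha'\le\frac\alpha2\Big(1-\frac\rho2\Big).$$

Let $G(R)=(2q+R)^q$ for part (ii), and $G(R)=R$ for part (iii). In both cases,
$$\mathbb E[\alpha'G(R'_j)]\le\frac\alpha2G(R_{j-1}).\tag{12}$$
In part (ii), this follows from $G(R'_j)\le e^{\rho/2}G(R_{j-1})$ and $(1-\rho/2)e^{\rho/2}\le1$. In part (iii), the step is a single match. If its loser is in $A$, its winner is not in $B$, so $\alpha'=1$ implies $R'_j=R_{j-1}$.

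Since $G$ is increasing and convex, (11) gives $\mathbb EG(R'_j)\le\frac12(G(R_{j-1})+G(R_{j+1}))$. Multiplying by $Q_{j+1}$ and adding (12), we obtain
$$\mathbb E[Q'_jG(R'_j)]\le\tfrac12\big(Q_{j-1}G(R_{j-1})+Q_{j+1}G(R_{j+1})\big).$$

Let $u_j(t)=\mathbb E[Q_jG(R_j)]$ after $t$ steps. Then $u_0(t)\le NG(0)$ and $u_L(t)=0$. For $0<j<L$,
$$u_j(t+1)\le\Big(1-\frac1{L-1}\Big)u_j(t)+\frac{u_{j-1}(t)+u_{j+1}(t)}{2(L-1)}.$$
The operator on the right is monotone and fixes constants. It multiplies $\sin(\pi j/L)$ by
$$1-\frac{1-\cos(\pi/L)}{L-1}\le1-\frac2{L^3}.$$
Initially $u_j\le NG(L)$, and $\sin(\pi j/L)\ge1/L$ for $0<j<L$. By induction,
$$u_j(t)\le NG(0)+LNG(L)\,e^{-2t/L^3}\sin(\pi j/L).$$
At the end of Ladder, $e^{-2t/L^3}\le(2L)^{-2q}$.

In part (ii), $G(L)\le(2L)^qG(0)$, so $u_{L/2}\le2NG(0)$. On the event in question, $Q_{L/2}G(R_{L/2})\ge G(2q)=2^qG(0)$. Markov's inequality gives the claim.

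In part (iii), $G(0)=0$ and $N=L$, so $u_k\le L^3(2L)^{-2q}\le2^{-q}$. On the event in question, $Q_kR_k\ge1$, and the claim follows again. ∎

### A.3 Proof of Theorem 5

Rank the dummies last, and let each lose with probability one to every item above it. This preserves SST. The positions of the dummies depend only on the draw, so their matches are free rearrangements, and LKS is a bracket on the real items. An output that contains a dummy is not $(\epsilon,k)$-optimal. On such draws we may return any $k$ real items.

**Proof of the correctness.** By Hoeffding's inequality, an item loses to an item that it clearly beats with probability at most $e^{-2m\epsilon^2}\le\delta/(2S)$. So LKS can be coupled with a run that has ideal matches, with the two differing with probability at most $\delta/2$. We analyze the ideal run.

Apply Lemma 4(ii) to each item in each call in Line 3, and Lemma 4(iii) to each item in Line 4. The probability that any of these bad events occurs is at most $\sum_N2N^22^{-q}\le\delta/4$, where $N$ runs over $N_0,N_0/2,\dots,L$. If none occurs, no item discarded in Line 4 clearly beats a returned item.

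Now consider a call in Line 3, and condition on the history up to its end. Suppose that none of its bad events occurred. Let $a$ be the best item that it discards, and let $B$ be the set of survivors that $a$ clearly beats. By SST, $B$ is a lower set of the survivors. It also contains every survivor that is clearly beaten by any item discarded in this call.

The fraction of survivors in $B$ is less than $2qw/(wL/2)=4q/L$. By Lemma 4(i), the expected fraction does not increase in later calls. So the output meets $B$ with probability at most $4qk/L$.

There are at most $\log_2N_0$ calls in Line 3, and there are none if $L=N_0$. By the choice of $L$, these probabilities sum to at most $\delta/4$. The total error probability is at most $\delta$.

**Proof of the sample complexity.** A call on $N$ items plays $O(NqL^2\log(2L))$ matches, and $N$ halves each time. So $S=O(nqL^2\log(2L))$. We have $q=O(\log(n/\delta))$ and $m=O(\epsilon^{-2}\log(n/\delta))$. Also $L\le2n$ and $L=O((k/\delta)\log^2(n/\delta))$. The bound on $Sm$ follows. ∎

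### A.4 Proof of Lemma 6

Give item $i$ the value $V(i)=d(i,v)$. At least $z$ inputs have value zero. Call a match a *$\xi$-upset* if the value of the loser exceeds that of the winner by more than $\xi$. By (1), $V(i)-V(j)>\xi$ implies $p_{i,j}>1/2+\xi$. So a best-of-$m$ match is a $\xi$-upset with conditional probability at most $e^{-2m\xi^2}$.

**Step 1** is a deterministic claim. Run a comparator network of depth at most $D$ with noisy matches, and fix a threshold $\tau$. Let $\zeta$ be the output of the noiseless network on the indicators of $V>\tau$. We claim that the number of slots with $\zeta=0$ and final value above $\tau+D\xi$ is at most the number of $\xi$-upsets.

Let $\zeta_t$ be the noiseless vector after $t$ layers. Let $e_t$ indicate the slots whose actual value exceeds $\tau+t\xi$ after $t$ layers. The excess $\sum_x\max\{e_t(x)-\zeta_t(x),0\}$ is initially zero, and it does not increase when a noiseless comparator is applied to both vectors.

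In any match, the winner's value is at most the larger of the two values. If the match is not a $\xi$-upset, the loser's value is at most the smaller one plus $\xi$. So $e_{t+1}$ is dominated by the result of applying the noiseless layer to $e_t$, except at the loser's slot of each upset. Each upset therefore adds at most one to the excess, which proves the claim.

**Step 2** is the construction. Let $J$ be the largest nonnegative integer with $4^{J+1}\le z/2$, or $J=0$ if there is none. The rounds are numbered downward.

- In round $J+1$, run Batcher's network on all $n'$ slots and keep the lowest $z$.
- In round $j=J,\dots,1$, split the kept slots into blocks of sizes in $[4^{j+1},2\cdot4^{j+1})$. Run Batcher's network on each block and drop its top $2^j$ slots.

Round $j\le J$ drops at most $2^{-j-2}z$ slots. So at least $3z/4$ slots are always kept, and the blocks can be formed. The slots kept at the end are the designated ones.

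The networks of round $j$, including round $J+1$, have $O(4^j)$ inputs. Their depth is therefore at most $D_j=Cj^2$ for a constant integer $C$. Set
$$\xi_j=\frac\eta{2j^2D_j},\qquad u_j=\ln(n'D_j)+(\ell+j)2^{1-j}.$$
In round $j$, use best-of-$m_j$ matches, where $m_j$ is the least odd integer that is at least $u_j/(2\xi_j^2)$.

**Step 3** is the analysis. Round $j$ has at most $n'D_j$ matches. The probability that at least $2^{j-1}$ of them are $\xi_j$-upsets is at most
$$(n'D_je^{-u_j})^{2^{j-1}}=e^{-\ell-j}.$$
With probability at least $1-e^{-\ell}$, this happens in no round, and we assume so.

Let $\tau_j=\sum_{i=j}^{J+1}D_i\xi_i$, which is at most $\eta$. We show that after round $j$, fewer than $2^{j-1}$ kept slots have value above $\tau_j$. For round $J+1$, apply Step 1 with $\tau=0$. The noiseless network leaves zeros in the lowest $z$ slots, so the statement holds. For round $j\le J$, apply Step 1 with $\tau=\tau_{j+1}$. Fewer than $2^j$ values exceed this threshold, so the noiseless networks move all of them to dropped slots, and the statement holds again.

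After round 1, no kept value exceeds $\eta$. The number of comparisons is at most
$$\sum_{j\le J+1}n'D_jm_j=O\Big(n'\eta^{-2}\sum_{j\le J+1}j^{10}u_j\Big)=O\big(n'\eta^{-2}(\ell+\log^{12}(2n'))\big).\qquad∎$$

### A.5 Proof of Theorem 7

**Proof of the correctness.** Consider round $t$, with undecided set $I$ of size $N$. Reversing all preferences and taking complements preserves SST, STI, and optimality. So it suffices to treat the case $\kappa\le N/2$. In either case, $\min\{\kappa,N-\kappa\}\le k$.

Let $v$ be the best of the lowest $\lceil N/4\rceil$ items of $I$. The round rejects at least $N/16$ and at most $\lceil N/4\rceil$ items. The number of kept items that are $\succeq v$ is therefore at least
$$N+1-2\lceil N/4\rceil\ge\lfloor N/2\rfloor\ge\kappa.$$

Fix one of the best $\kappa$ items of $I$, and let $n'$ be the size of its group. If there is only one group, it contains at least $n'/8$ items that are $\preceq v$. Otherwise, the other members of the group are sampled without replacement from a set in which at least a quarter of the items are $\preceq v$. By Hoeffding's inequality, the group then contains at least $n'/8$ such items except with probability $e^{-n'/50}\le e^{-\ell_t}$.

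Lemma 6 and a union bound now show that, with probability at least $1-2ke^{-\ell_t}=1-2^{-t}\delta$, every rejected item $j$ among the best $\kappa$ has $d(j,v)\le\eta_t$.

On this event, there is a set $W$ of $\kappa$ kept items with $d(j,w)\le\eta_t$ for all rejected $j$ and all $w\in W$. If none of the best $\kappa$ items is rejected, take $W$ to be these items. Otherwise the best rejected item $j^*$ is one of them, and we take any $\kappa$ kept items that are $\succeq v$. Then (1) gives
$$d(j,w)\le d(j,j^*)+d(j^*,v)+d(v,w)\le\eta_t.$$

Let $U$ be $(\epsilon',\kappa)$-optimal among the kept items, let $i\in U$, and let $j$ be rejected. If $i\in W$, then $d(j,i)\le\eta_t$. If $i\notin W$, there is some $w\in W\setminus U$, and
$$d(j,i)\le d(j,w)+d(w,i)\le\eta_t+\epsilon'.$$
Hence $U$ is $(\epsilon'+\eta_t,\kappa)$-optimal in $I$.

When the loop ends, the remaining choice is forced and has tolerance zero. We have $\sum_t\eta_t\le\epsilon$ and $\sum_t2^{-t}\delta\le\delta$. Backward induction over the rounds shows that the output is $(\epsilon,k)$-optimal with probability at least $1-\delta$.

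**Proof of the sample complexity.** At most $(15/16)^{t-1}n$ items are undecided in round $t$. Each group has size $O(\ell_t)$, so by Lemma 6 the round costs $O(\eta_t^{-2}\ell_t)$ comparisons per item. Since $\frac{15}{16}\cdot(\frac{50}{49})^2<0.98$, the total is
$$O\Big(n\epsilon^{-2}\sum_{t\ge1}0.98^t\big(t+\log(k/\delta)\big)\Big)=O\big(n\epsilon^{-2}\log(k/\delta)\big).$$
All match lengths are fixed in advance, so this bound holds on every run. ∎
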